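\documentclass[11pt,oneside]{amsart}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bH}{\mathbf{H}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\title[Parabolicity for SPDEs with multiplicative fractional noise]
{A sharp parabolicity condition for non-diagonalizable SPDEs with multiplicative fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study bilinear parabolic equations driven, in the Wick (Skorokhod) sense, by infinitely many independent fractional Brownian motions with Hurst parameter $H<1/2$. The noise operators need not commute with the drift. We prove that a unique square-integrable solution exists under three conditions: the order of the noise relative to the drift is less than $H$, or equal to $H$ with small intensity; this bound on the order holds on a range of spaces of length greater than $1/2$; and, if $H\le1/4$, the noise operators commute with each other. The last condition is necessary, and the thresholds in the other two are sharp. The examples include transport noise and an Anderson model at critical scaling.

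\vskip 0.3 true cm
\noindent{\bf AMS 2020:} Primary 60H15; Secondary 60G22, 60H07
\vskip 0.2 true cm
\noindent{\bf Keywords:} Stochastic parabolicity, fractional Brownian motion, multiplicative noise, Wick integral, critical equations
\end{abstract}
\maketitle

\section{Introduction}

Statistical inference for stochastic partial differential equations (SPDEs) with multiplicative noise started from equations that can be solved mode by mode. For diagonalizable equations driven by Wiener processes, Cialenco and Lototsky \cite{CL} found that the drift parameter can be computed exactly from finitely many Fourier coefficients. Cialenco \cite{C10} extended this to fractional Brownian motion, using the Wick integral so that one theory would cover every Hurst parameter; see also the survey \cite{C18}. Diagonalizability excludes even the heat equation with a noise coefficient that depends on the space variable. For Wiener noise this restricts only the method of estimation, because the parabolicity condition of Krylov and Rozovskii \cite{KR},
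\begin{equation}\label{eq:KR}
2\langle \cA x,x\rangle+\sum_j\|\cM_jx\|_0^2+\delta\|x\|_{1/2}^2\le C\|x\|_0^2 ,
\end{equation}
provides a solution for general drift and noise operators $\cA$ and $\cM_j$. Here the scale of norms $\|\cdot\|_a$ is normalized so that $\cA$ has order one. For Hurst parameter $H<1/2$ no counterpart of \eqref{eq:KR} seems to be known, so that in general the model itself has not been constructed. Condition \eqref{eq:KR}, which is the one assumed in \cite{C10}, does not control second moments in this range. For instance, the eigenvalues $-k^2$ for the drift and $k$ for the noise satisfy it, while the second moment of the $k$-th mode is multiplied by $\exp(k^2(t^{2H}-2t))$, which is unbounded in $k$ for small $t$.

The aim of this paper is to find the parabolicity condition for the equation
\begin{equation}\label{eq:main}
du(t)=\cA u(t)\,dt+\sum_{j\ge1}\cM_ju(t)\diamond dW_j(t),\qquad u(0)=u_0,
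\end{equation}
where the $W_j$ are independent fractional Brownian motions with any Hurst parameter $H\in(0,1/2)$, and $\diamond$ indicates the Wick integral. In statistical applications $\cA=\cA_0+\theta\cA_1$. Suppose that
\[
\sum_j\|\cM_jx\|_{a-\beta}^2\le K^2\|x\|_a^2
\]
whenever $a$ and $a-\beta$ belong to a fixed interval, which we call the \emph{window}. We prove that \eqref{eq:main} has a unique square-integrable solution for all times if
\begin{enumerate}
\item[(i)] $\beta<H$, or $\beta=H$ and $K$ is small;
\item[(ii)] the window has length greater than $1/2$;
\item[(iii)] $H>1/4$, or the operators $\cM_j$ commute with each other.
\end{enumerate}
No algebraic relation between $\cA$ and the $\cM_j$ is needed. The case $\beta=H$ is invariant under scaling, and corresponds to the case $\beta=1/2$ in \eqref{eq:KR}.

Each condition is sharp. If $\beta>H$, or if $\beta=H$ and $K$ is large, a system of two heat equations with one noise can fail to have a solution at every positive time. This cannot be seen in the diagonalizable case, where any order $\beta<1/2$ gives a solution at each $t>0$. In (ii), the number $1/2$ cannot be lowered. Finally, (iii) is necessary for every equation in our class. We do not identify the best constant $K$ at the critical order, and we leave the estimation of $\theta$ in these models aside.

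Equation \eqref{eq:main} was solved by an explicit formula, for noise operators that commute with $\cA$, by Duncan, Maslowski and Pasik-Duncan \cite{DMP} for $H>1/2$ and by \v{S}nup\'arkov\'a \cite{Sn} for $H<1/2$; see also \cite{MS}. Lototsky and Stemmann \cite{LS08,LS09} dispensed with commutation by comparing the noise with white noise. This requires a covariance operator that is bounded on $L^2$, which means $H\ge1/2$. Without commutation, the results on Wick equations for $H<1/2$ that we know of concern the Anderson model, where the Fourier transform and the Feynman--Kac formula are available; see Hu and Nualart \cite{HN}, L.~Chen, Hu, Kalbasi and Nualart \cite{CHKN}, and X.~Chen \cite{XC}. Rough path methods \cite{GT,GHN,VF} need no commutation and give pathwise solutions for $H>1/4$ and orders below $H$. They solve the Stratonovich equation, and integrability is then a separate problem \cite{GR}. The value $1/4$ in (iii) is the threshold for the L\'evy area found by Coutin and Qian \cite{CQ}.

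The proof avoids estimating the Wiener chaos expansion term by term. By the Segal--Bargmann isometry, the second moment of a Wick solution equals that of an ordinary solution driven by a complex Gaussian noise, and so it increases with the covariance. The main observation is that for $H<1/2$ the fractional covariance is equivalent to a family of quadratic forms that is exactly subadditive under partitions of the time interval. The noise can therefore be replaced by one with independent pieces, at every scale in turn and with no loss in the constant. What remains is a multiplicative sewing argument in the spirit of \cite{FPM,GT,GHN}. As in L\^e's stochastic sewing lemma \cite{Le20}, independence makes an error of order greater than $1/2$ sufficient, and this is the origin of (ii).

Section \ref{sec:prelim} defines the solution and introduces the complex noise and the subadditive forms. Existence is proved in Section \ref{sec:exist}. In Section \ref{sec:nec} we show that (iii) is necessary and that (i) is sharp. Section \ref{sec:ex} gives two examples, the second of which shows that (ii) is sharp.

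\section{Preliminary results}\label{sec:prelim}

\subsection{The equation and the notion of solution}
Let $\Lambda\ge1$ be a self-adjoint operator in a real separable Hilbert space $\bH$, and let $\bH^a$, $a\in\bR$, be the associated scale, with norms $\|x\|_a=\|\Lambda^ax\|_{\bH}$. The spaces are complexified when needed. We write $\|T\|_{b\to a}$ for the norm of an operator from $\bH^b$ to $\bH^a$.

Throughout, $0<H<1/2$. The processes $W_j$ are defined on the whole line and generate the underlying $\sigma$-algebra. With $\widehat f(\omega)=\int e^{-i\omega s}f(s)\,ds$ and $k(t)=H(1-2H)|t|^{2H-2}$, the Wiener integral $W_j(f)$ has variance
\begin{equation}\label{eq:cov}
\|f\|_W^2=c_H\int_{\bR}|\widehat f(\omega)|^2|\omega|^{1-2H}d\omega
=\frac12\iint_{\bR^2}|f(s)-f(t)|^2k(s-t)\,ds\,dt .
\end{equation}

\begin{definition}\label{def:par}
Let $1/4<p<1/2$ and $0<\beta\le H$. Equation \eqref{eq:main} is \emph{$H$-parabolic} on the window $[-p,p]$, with order $\beta$ and intensity $K$, if $\cA$ generates a semigroup $S(t)$ that is strongly continuous on $\bH^a$ for $|a|\le p$, and
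\begin{gather}
\|S(t)\|_{b\to a}\le C_0t^{b-a},\quad \|S(t)-\Id\|_{a\to b}\le C_0t^{a-b},
\quad -p\le b\le a\le p,\ \ 0<t\le1,\label{eq:A}\\
\sum_{j\ge1}\|\cM_jx\|_{a-\beta}^2\le K^2\|x\|_a^2,\qquad x\in\bH^a,\ \ \beta-p\le a\le p.\label{eq:M}
\end{gather}
The noise operators \emph{commute} if $p\ge\beta$ and $\cM_i\cM_jx=\cM_j\cM_ix$ for all $i,j$ and all $x\in\bH^p$.
\end{definition}

The inequality $p\ge\beta$ is automatic when $H\le1/4$. A window with center $\gamma\neq0$ is reduced to the one above by taking $\bH^\gamma$ in place of $\bH$. Condition \eqref{eq:A} is the usual parabolicity of the drift. For example, if $\cA:\bH^{1/2}\to\bH^{-1/2}$ is bounded and $\langle\cA x,x\rangle+\delta\|x\|_{1/2}^2\le C\|x\|_0^2$, then $\cA$ generates an analytic semigroup on $\bH^{-1/2}$ with domain $\bH^{1/2}$ \cite[Section 3.6]{Ta}. By interpolation, \eqref{eq:A} then holds on every window in $[-1/2,1/2]$.

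A \emph{test function} is a sequence $\varphi=(\varphi_j)$ of real functions, finitely many of them nonzero, with $\widehat\varphi_j\in C_c^\infty(\bR\setminus\{0\})$. The random variables
\[
\cE(\varphi)=\exp\sum_j\Big(W_j(\varphi_j)-\tfrac12\|\varphi_j\|_W^2\Big)
\]
are total in $L^2(\Omega)$. The Fourier multiplier $Q$ with symbol $2\pi c_H|\omega|^{1-2H}$ is a bijection of the test functions, and $\bE\,W_j(f)W_j(\varphi_j)=\int f\,Q\varphi_j$. The Wick integral is characterized by
\[
\bE\Big[\cE(\varphi)\int X(s)\diamond dW_j(s)\Big]=\int\bE[\cE(\varphi)X(s)]\,Q\varphi_j(s)\,ds
\]
and extends the Skorokhod integral; see \cite{Be,BHOZ}. Thus \eqref{eq:main} says that $v(t)=\bE[\cE(\varphi)u(t)]$ solves the deterministic equation
\begin{equation}\label{eq:det}
v(t)=S(t)u_0+\int_0^tS(t-s)\cM(z(s))v(s)\,ds,\qquad \cM(z)=\sum_jz_j\cM_j,
\end{equation}
with $z=Q\varphi$. The following definition makes sense whenever \eqref{eq:det} is well posed.

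\begin{definition}\label{def:sol}
Let $u_0$ be deterministic. A \emph{solution at time $t$} is a random variable $u(t)$, belonging to $L^2(\Omega;\bH^a)$ for some $a$, such that $\bE[\cE(\varphi)u(t)]=v(t)$ for every test function $\varphi$, where $v$ solves \eqref{eq:det} with $z=Q\varphi$. A \emph{solution} is a process that is a solution at every time $t\ge0$.
\end{definition}

Since the $\cE(\varphi)$ are total, there is at most one solution. In the diagonalizable case it is given by the explicit formula of \cite{C10}.

We now solve \eqref{eq:det} for an $H$-parabolic equation. For $\bj=(j_1,\dots,j_n)$ and positive $t_0,\dots,t_n$, put
\[
T_\bj=S(t_n)\cM_{j_n}S(t_{n-1})\cdots S(t_1)\cM_{j_1}S(t_0).
\]
Given an interval $I$ and points $s_1<\dots<s_n$ in it, we take for $t_0,\dots,t_n$ the lengths of the pieces into which these points cut $I$. For a bounded function $z:I\to\mathbb C^m$, set $U_I^0=S(|I|)$ and
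\begin{equation}\label{eq:dyson}
U_I^n(z)=\int_{s_1<\dots<s_n}\sum_\bj z_{j_1}(s_1)\cdots z_{j_n}(s_n)\,T_\bj\,ds,
\qquad U_I(z)=\sum_{n\ge0}U_I^n(z).
\end{equation}

\begin{proposition}\label{pr:kernel}
Let $|I|\le1$, $n\ge1$, $a,b\in[-p,p]$ and $b-a\le n\beta$. Then
\begin{equation}\label{eq:kernel}
\int_{s_1<\dots<s_n}\Big(\sum_\bj\|T_\bj x\|_a^2\Big)^{1/2}ds
\le C\,(CK)^n(n!)^{\beta-1}|I|^{n(1-\beta)+b-a}\|x\|_b,
\end{equation}
where $C$ depends only on $C_0$, $\beta$ and $p$.
\end{proposition}

\begin{proof}
Let $c_l=\max\{b-(l-1)\beta,\ \beta-p\}$ for $1\le l\le n$. We apply \eqref{eq:M} to the $l$-th noise operator as a map from $\bH^{c_l}$ to $\bH^{c_l-\beta}$, and \eqref{eq:A} to the semigroup factors between these spaces. The integrand is then at most $C_0^{n+1}K^n\prod_{l=0}^nt_l^{-\kappa_l}\|x\|_b$, where
\[
\kappa_0=c_1-b,\qquad \kappa_l=c_{l+1}-c_l+\beta\quad(0<l<n),\qquad \kappa_n=a-c_n+\beta .
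\]
We have $\kappa_l\in[0,\beta]$ for $l<n$. Since $c_n-\beta=\max\{b-n\beta,-p\}\le a$, also $\kappa_n\in[0,2p]$. The sum of the $\kappa_l$ is $n\beta+a-b$, so Dirichlet's formula gives
\[
\int\prod_lt_l^{-\kappa_l}\,ds=|I|^{n(1-\beta)+b-a}\,
\frac{\prod_l\Gamma(1-\kappa_l)}{\Gamma(n(1-\beta)+1+b-a)} .
\]
As $|b-a|\le2p<1$, the claim follows from Stirling's formula.
\end{proof}

Consequently $U_I(z)$ is an entire function of $z\in L^\infty(I;\mathbb C^m)$ with values in the operators from $\bH^b$ to $\bH^a$, and its norm is at most $C_I\exp(C_I\|z\|_\infty^{1/(1-\beta)})$. Note that $1/(1-\beta)<2$. The function $v(t)=U_{[0,t]}(z)u_0$ solves \eqref{eq:det}. By the singular Gronwall inequality it is the only solution that is locally integrable with values in $\bH^{\beta/2}$. In particular $U_I=U_{I_2}U_{I_1}$ if $I$ consists of $I_1$ followed by $I_2$, and this identity defines $U_I$ for longer intervals.

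\subsection{Complex noise and a subadditive covariance}
Fix $m$, a finite partition $\pi$ of an interval $I$, and a nonnegative symmetric bilinear form $q$ on the real functions that are constant on the cells of $\pi$. We write $q(f)=q(f,f)$. The \emph{complex noise} with covariance $q$ is the random function $Z:I\to\mathbb C^m$, constant on the cells, whose components are independent centered complex Gaussian and satisfy
\[
\bE\,Z_j(f)\overline{Z_j(g)}=q(f,g),\qquad \bE\,Z_j(f)Z_j(g)=0,
\qquad\text{where }Z_j(f)=\int_If(s)Z_j(s)\,ds .
\]
Let $\Phi$ be an entire operator-valued function of $z$ with the growth described above. We set
\[
\nn{\Phi}_{b\to a}=\sup_{\|x\|_b\le1}\big(\bE\|\Phi(Z)x\|_a^2\big)^{1/2}.
\]
The following facts are standard; see \cite{Ja}.

\begin{proposition}\label{pr:complex}
\begin{enumerate}
\item[(a)] $\bE\,\Phi(Z)=\Phi(0)$, and $\nn{\Phi}_{b\to a}$ does not decrease when $q$ increases.
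\item[(b)] If $\Phi_1$ and $\Phi_2$ depend on independent parts of $Z$, then
$\nn{\Phi_2\Phi_1}_{b\to a}\le\nn{\Phi_2}_{c\to a}\nn{\Phi_1}_{b\to c}$.
\item[(c)] Let $q(f)=\|f\|_W^2$ and $x\in\bH^b$. There is a function $X$ of the increments of $W_1,\dots,W_m$ over the cells such that $\bE\|X\|_a^2=\bE\|\Phi(Z)x\|_a^2$ and $\bE[\cE(\varphi)X]=\Phi(z^\pi)x$ for every test function $\varphi$. Here $z^\pi$ is obtained by averaging $(Q\varphi_1,\dots,Q\varphi_m)$ over each cell.
\end{enumerate}
\end{proposition}

\begin{proof}
The law of $Z$ is invariant under multiplication by $e^{i\vartheta}$, so $\bE\,\Phi(z+Z)=\Phi(z)$ for every $z$. A noise with covariance $q'\ge q$ is the sum of $Z$ and an independent complex noise with covariance $q'-q$, and Jensen's inequality gives (a). Part (b) follows by conditioning.

For (c), write the vector of increments of $W_1,\dots,W_m$ as $V\xi$, with $V$ a real invertible matrix and $\xi$ standard normal. The integrals of $Z$ over the cells can be written as $V\zeta$, with $\zeta$ standard complex normal. Expand $\Phi(Z)x=\sum_\nu y_\nu\zeta^\nu$ over multi-indices $\nu$, and put $X=\sum_\nu y_\nu H_\nu(\xi)$, where $H_\nu$ are the monic Hermite polynomials. Both second moments equal $\sum_\nu\nu!\|y_\nu\|_a^2$. Moreover $\bE[\cE(\varphi)H_\nu(\xi)]=\eta^\nu$ with $\eta=\bE[\xi\sum_jW_j(\varphi_j)]$, and $V\eta$ is the vector of integrals of the $Q\varphi_j$ over the cells.
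\end{proof}

For a step function $f$ that vanishes outside $I$, define
\begin{equation}\label{eq:q}
q_I(f)=\frac12\iint_{I\times I}|f(s)-f(t)|^2k(s-t)\,ds\,dt
+2\int_If(t)^2\int_{\bR\setminus I}k(s-t)\,ds\,dt .
\end{equation}

\begin{proposition}\label{pr:sub}
We have $\|f\|_W^2\le q_I(f)\le2\|f\|_W^2$. For every partition of $I$ into intervals $I_1,\dots,I_L$,
\begin{equation}\label{eq:sub}
q_I(f)\le\sum_{i=1}^Lq_{I_i}(f\mathbb I_{I_i}).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:cov}, $\|f\|_W^2$ is the right side of \eqref{eq:q} with the factor $2$ replaced by $1$. This gives the first claim. For the second, use $|f(s)-f(t)|^2\le2f(s)^2+2f(t)^2$ when $s$ and $t$ lie in different subintervals. Such pairs contribute at most
\[
2\sum_i\int_{I_i}f(t)^2\int_{I\setminus I_i}k(s-t)\,ds\,dt
\]
to the first term of \eqref{eq:q}. Adding the second term of \eqref{eq:q} turns $I\setminus I_i$ into $\bR\setminus I_i$, which proves \eqref{eq:sub}.
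\end{proof}

The right side of \eqref{eq:sub} is the covariance of a noise whose restrictions to the $I_i$ are independent. Since \eqref{eq:sub} holds with constant one, it can be applied any number of times.

\section{Existence of the solution}\label{sec:exist}

Our main result is the following.

\begin{theorem}\label{th:main}
Let $0<H<1/2$, and let equation \eqref{eq:main} be $H$-parabolic on $[-p,p]$ with order $\beta$ and intensity $K$. If $H\le1/4$, assume also that the noise operators commute. For every $b\in(-p,p)$ there is $\varepsilon_0>0$, depending only on $H,\beta,p,b$ and $C_0$, with the following property. Let $r\ge2$, and suppose that
\[
\beta<H,\qquad\text{or}\qquad \beta=H\ \text{ and }\ K\sqrt{r-1}\le\varepsilon_0 .
\]
Then for every $u_0\in\bH^b$ the equation has a unique solution. It is adapted, belongs to $C([0,\infty);L^r(\Omega;\bH^b))$, and satisfies
\[
\big(\bE\|u(t)\|_b^r\big)^{1/r}\le Ce^{Ct}\|u_0\|_b,\qquad t\ge0,
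\]
with $C$ independent of $t$ and $u_0$.
\end{theorem}

We first prove two estimates, under the assumption that
\begin{equation}\label{eq:alt}
p\le\beta,\quad\text{or the noise operators commute.}
\end{equation}
Let $\bar z$ be the mean of $z$ over $I$, regarded as a constant function, and put
\[
F_I(z)=U_I(\bar z),\qquad R_I(z)=U_I(z)-F_I(z).
\]
Fix an integer $L\ge2$. Let $Z^{I,N}$ be the complex noise with covariance $q_I$ on the partition of $I$ into $L^N$ equal cells, and let $\nn{\cdot}^{I,N}_{b\to a}$ be the corresponding norm. Finally, let $0<\tau\le1$ and
\[
\varepsilon=K\tau^{H-\beta}.
\]
The constants in the next two propositions do not depend on $m,N,I,K,\tau,a$ or $b$.

\begin{proposition}\label{pr:step}
Assume \eqref{eq:alt}, $\varepsilon\le1$, $|I|\le\tau$ and $a,b\in[-p,p]$. Then
\begin{align}
\nn{F_I-S(|I|)}^{I,N}_{b\to a}&\le C\varepsilon|I|^{b-a}\qquad\text{if }b-a\le\beta,\label{eq:F}\\
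\nn{R_I}^{I,1}_{b\to a}&\le C_L\varepsilon|I|^{b-a}.\label{eq:R1}
\end{align}
\end{proposition}

\begin{proof}
Let $Z=Z^{I,1}$. By Proposition \ref{pr:sub}, $\bE|Z_j(s)|^2\le w^2$, where $w^2=2(|I|/L)^{2H-2}$. Wick's formula for complex Gaussian variables is a sum over $n!$ permutations. Applying the Cauchy--Schwarz inequality to each term, we get
\begin{equation}\label{eq:wick}
\bE\Big\|\sum_\bj Z_{j_1}(s_1)\cdots Z_{j_n}(s_n)\,y_\bj\Big\|_a^2
\le n!\,w^{2n}\sum_\bj\|y_\bj\|_a^2
\end{equation}
for any vectors $y_\bj$. Observe that $Kw|I|^{1-\beta}\le\sqrt2L^{1-H}\varepsilon$. Minkowski's inequality and Proposition \ref{pr:kernel} therefore give
\begin{equation}\label{eq:high}
\nn{U_I^n}^{I,1}_{b\to a}\le C(C_L\varepsilon)^n(n!)^{\beta-1/2}|I|^{b-a}
\qquad\text{if }n\ge1\text{ and }n\beta\ge b-a .
\end{equation}
For every $N$ the mean of $Z^{I,N}$ has the law of $Z^{I,0}$. Hence the same bound holds for $U_I^n(\bar z)$, with $L$ replaced by $1$. Since $\beta<1/2$, these bounds are summable in $n$. This proves \eqref{eq:F}, and accounts for all terms of $R_I$ with $n\beta\ge b-a$, because the terms with $n=0$ cancel.

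There remain the terms with $1\le n<(b-a)/\beta$, of which there are fewer than $1/\beta$. For these, write $T_\bj-\cM_{j_n}\cdots\cM_{j_1}$ as
\[
\sum_{l=0}^nS(t_n)\cM_{j_n}\cdots S(t_{l+1})\cM_{j_{l+1}}\,\big(S(t_l)-\Id\big)\,\cM_{j_l}\cdots\cM_{j_1}.
\]
In the $l$-th summand, the factors on the right map $\bH^b$ to $\bH^{b-l\beta}$. Next, $S(t_l)-\Id$ maps this space to $\bH^{a+(n-l)\beta}$ with norm at most $C_0|I|^{b-a-n\beta}$. The factors on the left then lead to $\bH^a$. All these indices lie in $[a,b]$, so \eqref{eq:A} and \eqref{eq:M} yield
\[
\Big(\sum_\bj\|(T_\bj-\cM_{j_n}\cdots\cM_{j_1})x\|_a^2\Big)^{1/2}\le CK^n|I|^{b-a-n\beta}\|x\|_b .
\]
Let $P^n(z)=\int_{s_1<\dots<s_n}\cM(z(s_n))\cdots\cM(z(s_1))\,ds$. By \eqref{eq:wick}, both $U_I^n(z)-P^n(z)$ and $U_I^n(\bar z)-P^n(\bar z)$ have norm at most $C_L\varepsilon^n|I|^{b-a}$.

It suffices to check that $P^n(z)=P^n(\bar z)$. If $p\le\beta$, then $b-a\le2\beta$, so $n=1$ and this is clear. Otherwise the operators commute on $\bH^p$, and by density on every $\bH^c$ with $2\beta-p\le c\le p$. The integrand of $P^n$ is then symmetric in $s_1,\dots,s_n$, and $P^n(z)=\cM(|I|\bar z)^n/n!=P^n(\bar z)$.
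\end{proof}

The key point is that \eqref{eq:R1} persists at all finer scales.

\begin{proposition}\label{pr:scales}
Assume \eqref{eq:alt}, and let $0\le p_0<p$. There are $L$, $\varepsilon_0>0$ and $C$, depending only on $H,\beta,p,p_0$ and $C_0$, such that if $\varepsilon\le\varepsilon_0$, then
\[
\nn{R_I}^{I,N}_{b\to a}\le C\varepsilon|I|^{b-a}
\]
for all $N\ge0$, $|I|\le\tau$, $b\in[-p_0,p]$ and $a\in[-p,p_0]$.
\end{proposition}

\begin{proof}
Let $\rho_N$ be the supremum of $|I|^{a-b}\nn{R_I}^{I,N}_{b\to a}$ over these $I$, $a$ and $b$. Then $\rho_0=0$, because $Z^{I,0}$ is constant. We bound $\rho_{N+1}$, assuming that $\rho_N\le1$ and $\varepsilon\le1$.

Cut $I$ into consecutive intervals $I_1,\dots,I_L$ of length $\ell=|I|/L$. Put $S=S(\ell)$, $G_i=F_{I_i}-S$ and $R_i=R_{I_i}$. Expanding the product
\[
U_I=(S+G_L+R_L)\cdots(S+G_1+R_1),
\]
we obtain $R_I=D+Y_1+Y_2$, where
\[
D=F_{I_L}\cdots F_{I_1}-F_I,\qquad Y_1=\sum_{i=1}^LS^{L-i}R_iS^{i-1},
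\]
and $Y_2$ is the sum of the products that have at least one factor $R_i$ and at least two factors other than $S$.

The term $D$ is $R_I$ evaluated at the averages of $z$ over $I_1,\dots,I_L$. The averages of $Z^{I,N+1}$ have the law of $Z^{I,1}$, so \eqref{eq:R1} gives
\begin{equation}\label{eq:D}
\nn{D}^{I,N+1}_{b\to a}\le C_L\varepsilon|I|^{b-a}.
\end{equation}
By \eqref{eq:sub} and Proposition \ref{pr:complex}(a), the norms of $Y_1$ and $Y_2$ can only increase if $Z^{I,N+1}$ is replaced by the concatenation of independent noises $Z^{I_1,N},\dots,Z^{I_L,N}$. We estimate them for this noise.

The summands of $Y_1$ are now independent. They are centered, since $R_i(0)=0$, and hence orthogonal. If $i>1$, we use $S^{i-1}$ to pass from $\bH^b$ to $\bH^p$, and if $i=1$, we apply $R_1$ directly on $\bH^b$. Similarly, if $i<L$, we let $R_i$ map into $\bH^{-p}$ and use $S^{L-i}$ to return to $\bH^a$, and if $i=L$, we let it map into $\bH^a$. Taking $C_0\ge1$, we find in every case that the $i$-th summand has norm at most
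\begin{multline*}
4C_0^2\rho_N\,\ell^{2p}(i\ell)^{b-p}\big((L+1-i)\ell\big)^{-p-a}\\
=4C_0^2\rho_N|I|^{b-a}L^{-2p}\Big(\frac Li\Big)^{p-b}\Big(\frac L{L+1-i}\Big)^{p+a}.
\end{multline*}
The last two exponents lie in $[0,p+p_0]$, and one of the two ratios is at most $2$. Also, $\sum_{i\le L}(L/i)^\kappa\le L^{\max\{\kappa,1\}}(1+\ln L)$. Summing the squares, we get
\[
\nn{Y_1}_{b\to a}^2\le C\big(L^{1-4p}+L^{-2(p-p_0)}\big)(1+\ln L)\,\rho_N^2|I|^{2(b-a)},
\]
with $C$ depending only on $C_0$. Since $p>1/4$ and $p_0<p$, we can fix $L$ so that
\begin{equation}\label{eq:Y1}
\nn{Y_1}_{b\to a}\le\tfrac12\rho_N|I|^{b-a}.
\end{equation}

Consider one of the at most $3^L$ products in $Y_2$. Suppose it has $n_1$ factors $R_i$ and $n_2$ factors $G_i$, so that $n_1\ge1$ and $n_1+n_2\ge2$. We let the factors before the first $R_i$ act on $\bH^b$, those after the last $R_i$ on $\bH^a$, and those in between on $\bH^0$. Each $R_i$ then maps from an index in $\{b,0\}$ to an index in $\{a,0\}$, and these pairs are covered by $\rho_N$. By Proposition \ref{pr:complex}(b) and \eqref{eq:F}, the product has norm at most $C_0^L(C\varepsilon)^{n_2}\rho_N^{n_1}\ell^{b-a}$. Therefore
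\begin{equation}\label{eq:Y2}
\nn{Y_2}_{b\to a}\le C_L\rho_N(\varepsilon+\rho_N)|I|^{b-a}.
\end{equation}

Combining \eqref{eq:D}, \eqref{eq:Y1} and \eqref{eq:Y2}, with a common constant $C_L\ge1$, we arrive at
\[
\rho_{N+1}\le C_L\varepsilon+\tfrac12\rho_N+C_L\rho_N(\varepsilon+\rho_N).
\]
Choose $\varepsilon_0$ so that $C_L(1+4C_L)\varepsilon_0=1/4$. If $\rho_N\le4C_L\varepsilon$, then $\rho_N\le1$ and $\rho_{N+1}\le C_L\varepsilon+\frac34\rho_N\le4C_L\varepsilon$. The claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We may assume \eqref{eq:alt}. For $H\le1/4$ it is part of the hypothesis. For $H>1/4$, take $p'$ with $1/4<p'<\min\{p,H\}$, and a window of length $2p'$ inside $[-p,p]$ that has $b$ in its interior. On this window \eqref{eq:M} holds with the same $K$ and with order $\beta'=\max\{\beta,p'\}$. We have $p'\le\beta'\le H$, and $\beta'<H$ if $\beta<H$. The series \eqref{eq:dyson} is unchanged, so we can recenter and work on the smaller window.

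Let $r=2$. Choose $p_0$ with $\max\{|b|,1/4\}<p_0<p$, and take $L$ and $\varepsilon_0$ from Proposition \ref{pr:scales}. In both cases of the theorem there is $\tau\in(0,1]$ with $K\tau^{H-\beta}\le\varepsilon_0$. Put $\delta=\min\{\beta,p_0-b\}$. From \eqref{eq:A}, \eqref{eq:F} and Proposition \ref{pr:scales} we obtain, for $|I|\le\tau$ and all $m$ and $N$,
\begin{align}
\nn{U_I}^{I,N}_{c\to a}&\le C_1|I|^{c-a},\qquad -p_0\le c\le a\le p_0,\label{eq:U}\\
\nn{U_I-\Id}^{I,N}_{b+\delta\to b}&\le C_1|I|^\delta.\label{eq:U2}
\end{align}

Fix $t>0$. Cut $[0,t]$ into $n=\lceil t/\tau\rceil$ equal intervals $I_i$, and each of them into $L^N$ equal cells, and take $m=N$. By Proposition \ref{pr:sub}, the form $\|\cdot\|_W^2$ is dominated by the direct sum of the $q_{I_i}$. Proposition \ref{pr:complex} and \eqref{eq:U} then give random variables $X_N$ such that
\[
\bE\|X_N\|_b^2\le C_1^{2n}\|u_0\|_b^2,\qquad \bE[\cE(\varphi)X_N]=U_{[0,t]}(z_N)u_0 .
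\]
Here $z_N$ consists of the cell averages of the first $N$ components of $Q\varphi$, and it converges to $Q\varphi$ uniformly on $[0,t]$. So every weak limit point $u(t)$ of $(X_N)$ in $L^2(\Omega;\bH^b)$ is a solution at time $t$, with norm at most $C_1^n\|u_0\|_b$. It is measurable with respect to the noise on $[0,t]$, because the $X_N$ are.

For $t<t'\le t+\tau$, apply the same argument to $(U_{[t,t']}-\Id)U_{[0,t]}$, with $[t,t']$ as one more interval. By \eqref{eq:U}, \eqref{eq:U2} and uniqueness,
\[
\big(\bE\|u(t')-u(t)\|_b^2\big)^{1/2}\le C_1^{n+1}(t'-t)^\delta\|u_0\|_{b+\delta}.
\]
Since $\bH^{b+\delta}$ is dense in $\bH^b$, continuity follows for every $u_0\in\bH^b$.

For $r>2$ we use hypercontractivity, as in \cite{Le16}. Let $\sigma=\sqrt{r-1}$, and let $u^\sigma$ be the square-integrable solution for the operators $\sigma\cM_j$. Let $\mathcal T$ be the Ornstein--Uhlenbeck operator that multiplies the $n$-th chaos by $\sigma^{-n}$. Then $\bE[\cE(\varphi)\mathcal TX]=\bE[\cE(\varphi/\sigma)X]$, so $u(t)=\mathcal Tu^\sigma(t)$. By Nelson's theorem \cite[Chapter 5]{Ja}, $\mathcal T$ is a contraction from $L^2(\Omega)$ to $L^r(\Omega)$. It preserves positivity, so the same is true for $\bH^b$-valued variables. This completes the proof.
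\end{proof}

\begin{remark}
(a) Using \eqref{eq:U} with $a=p_0$ on the last interval, we also get $u(t)\in L^2(\Omega;\bH^{p_0})$, with a norm that is $O(t^{b-p_0})$ as $t\to0$ (the indices refer to the window used in the proof). Thus each integrand $S(t-s)\cM_ju(s)$ in the mild form of \eqref{eq:main} is a square-integrable random variable.

(b) The constants depend on $\cA$ only through $C_0$. For $\cA=\cA_0+\theta\cA_1$, the theorem is therefore uniform over every set of parameters $\theta$ on which \eqref{eq:A} is uniform.
\end{remark}

\section{Necessity of the conditions}\label{sec:nec}

The first obstruction comes from the second chaos. Fix $t>0$ and $\psi\in\bigcap_a\bH^a$. For $0<s_1<s_2<t$, put
\[
g_{ij}(s_1,s_2)=\big\langle S(t-s_2)\cM_jS(s_2-s_1)\cM_iS(s_1)u_0,\psi\big\rangle .
\]
Extend these functions by $g_{ij}(s_1,s_2)=g_{ji}(s_2,s_1)$, and by zero outside $[0,t]^2$. They will be bounded in both of our applications.

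Suppose that there is a solution at time $t$, and let $(f_{ij})$ be the kernel of the second chaos of $\langle u(t),\psi\rangle$. Compare the terms quadratic in $\varphi$ in Definition \ref{def:sol}, using \eqref{eq:dyson}, and polarize. This shows that $2f_{ij}$ and $g_{ij}$ have the same pairing with $Q\varphi_i\otimes Q\varphi_j'$ for all test functions $\varphi$ and $\varphi'$. Hence $2\widehat f_{ij}=\widehat g_{ij}$ almost everywhere, and by \eqref{eq:cov},
\begin{equation}\label{eq:second}
\sum_{i,j}\iint|\widehat g_{ij}(\omega_1,\omega_2)|^2|\omega_1\omega_2|^{1-2H}d\omega_1\,d\omega_2<\infty .
\end{equation}

\begin{theorem}\label{th:comm}
Let $H\le1/4$, and let equation \eqref{eq:main} be $H$-parabolic on $[-p,p]$. If it has a solution with initial value $u_0\in\bH^p$, then $\cM_i\cM_ju_0=\cM_j\cM_iu_0$ for all $i,j$.

Consequently, for every $H\in(0,1/2)$, an $H$-parabolic equation of order $\beta<H$ is solvable for all $u_0\in\bH^p$ if and only if $H>1/4$ or its noise operators commute.
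\end{theorem}

\begin{proof}
Since $p-2\beta>-p$, the function $g=g_{ij}$ extends continuously to each of the two closed triangles that make up $[0,t]^2$. Its jump across the diagonal is
\[
J(s)=\big\langle S(t-s)(\cM_j\cM_i-\cM_i\cM_j)S(s)u_0,\psi\big\rangle .
\]
Let $\chi\in C_c^\infty(0,t)$. Take an odd Schwartz function $\phi$ such that $\int_0^\infty\phi=1$ and $\widehat\phi$ is supported in $\{1\le|\omega|\le2\}$. Put $\Psi_N(s_1,s_2)=\chi(s_1)N\phi(N(s_2-s_1))$. By dominated convergence, $\iint g\Psi_N\to\int\chi J$ as $N\to\infty$.

On the other hand, $\widehat\Psi_N(\omega_1,\omega_2)=\widehat\chi(\omega_1+\omega_2)\widehat\phi(\omega_2/N)$. Since
\[
\int|\widehat\chi(\omega_1+\omega_2)|^2|\omega_1|^{2H-1}d\omega_1\le C|\omega_2|^{2H-1},
\]
Parseval's identity and the Cauchy--Schwarz inequality give
\[
\Big|\iint g\Psi_N\Big|^2\le CN^{4H-1}\iint_{|\omega_2|\ge N}|\widehat g|^2|\omega_1\omega_2|^{1-2H}d\omega_1\,d\omega_2 .
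\]
The right side tends to zero, by \eqref{eq:second} and because $H\le1/4$. Thus $J=0$ for all $t$ and $\psi$. Letting $t\to0$ proves the first claim, and the second follows from Theorem \ref{th:main}.
\end{proof}

We turn to the order of the noise. Consider on $(0,\pi)$, with zero boundary conditions and with one fractional Brownian motion, the system
\begin{equation}\label{eq:system}
du=B_0u_{xx}\,dt+\sigma B_1(-\partial_x^2)^\beta u\diamond dW,\quad
B_0=\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\quad
B_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\end{equation}
With $\Lambda=-\partial_x^2$, conditions \eqref{eq:A} and \eqref{eq:M} hold on every window, with $K=\sigma$. The classical condition \eqref{eq:KR} holds for all $\beta<1/2$ and all $\sigma$.

\begin{theorem}\label{th:order}
Let $u_0=\sum_{k\ge1}e^{-k}\sin(kx)\,(1,0)^\top$. There is $\sigma_*$, depending only on $H$, such that \eqref{eq:system} has no solution at any time $t>0$ if $H<\beta<1/2$ and $\sigma>0$, or if $\beta=H$ and $\sigma\ge\sigma_*$.
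\end{theorem}

\begin{proof}
Suppose there is a solution at time $t$. Let $X_k$ be the first component of its $k$-th sine coefficient, and let $\lambda=k^2$. For $z=Q\varphi$ we have $\bE[\cE(\varphi)X_k]=v_1(t)$, where
\[
v'=(-\lambda B_0+\sigma\lambda^\beta zB_1)v,\qquad v(0)=(e^{-k},0)^\top .
\]
Since $\bE\,\cE(\varphi)^2=\exp\|\varphi\|_W^2$, it follows that
\begin{equation}\label{eq:lower}
(\bE X_k^2)^{1/2}\ge|v_1(t)|\exp(-C\|z\|_*^2),\qquad
\|z\|_*^2=\int|\widehat z(\omega)|^2|\omega|^{2H-1}d\omega .
\end{equation}
Every compactly supported step function can be approximated by test functions in $\|\cdot\|_*$ and in $L^2(\bR)$ at the same time. So \eqref{eq:lower} also holds for such $z$.

Fix $c>0$ with $\sinh c\ge ce^3$, and let $n=\lfloor\lambda t/2\rfloor$. Let $w$ take the values $c$ and $-c$ alternately on the unit intervals of $[0,2n]$, starting with $c$, and vanish elsewhere. Take $z(s)=\sigma^{-1}\lambda^{1-\beta}w(\lambda s)$. In the time variable $\lambda s$ the equation becomes $v'=(-B_0+wB_1)v$, which preserves the positive quadrant.

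When $w=c$, we have $v_1'\ge(c-2)v_1$ and $v_2'=v_1-(c+2)v_2$. After one unit of time, $v_2$ is therefore at least the initial value of $v_1$ multiplied by
\[
\int_0^1e^{-(c+2)(1-s)}e^{(c-2)s}ds=\frac{e^{-2}\sinh c}{c}\ge e .
\]
When $w=-c$, the two components exchange roles. On the final stretch, of length less than $2$, we have $v_1'\ge-2v_1$. Hence $v_1\ge e^{2n-4-k}$ at the terminal time.

Next, $w=y'$ for a function $y$ supported in $[0,2n]$ with $|y|\le c$. Since $|\omega|^{2H-1}|\widehat w|^2\le|\widehat w|^2+|\widehat y|^2$, we have $\|w\|_*^2\le Cn$. By scaling, $\|z\|_*^2=\sigma^{-2}\lambda^{2(H-\beta)}\|w\|_*^2$. Now \eqref{eq:lower} gives
\[
(\bE X_k^2)^{1/2}\ge\exp\Big(\big(2-C\sigma^{-2}\lambda^{2(H-\beta)}\big)n-4-k\Big),
\]
where $C$ depends only on $H$. Put $\sigma_*=\sqrt C$. In both cases of the theorem, the right side is at least $e^{n-4-k}$ for large $k$. As $n\sim k^2t/2$, the solution cannot belong to $L^2(\Omega;\bH^a)$ for any $a$.
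\end{proof}

\begin{remark}
If $B_0$ is replaced by the identity matrix, the system becomes diagonalizable. The second moment of the $k$-th mode is then multiplied by $\exp(-2k^2t+\sigma^2k^{4\beta}t^{2H})$, and there is a solution at every $t>0$ for all $\beta<1/2$ and all $\sigma$. So the failure in Theorem \ref{th:order} is caused by the non-commutation of the drift and the noise.
\end{remark}

\section{Examples}\label{sec:ex}

\noindent{\bf Example 1.} {\it Variable coefficients and transport noise.}
On the torus $\mathbb T^d$, let $A(x)$ be a bounded, measurable and uniformly elliptic matrix, and let $V_1,\dots,V_m$ be smooth functions. The equation
\[
du=\big[\nabla\cdot(A\nabla u)+\theta u\big]dt+\sum_{j=1}^mV_j(x)(1-\Delta)^\beta u\diamond dW_j
\]
is a non-diagonalizable version of Example 2 of \cite{C10}. With $\Lambda=1-\Delta$, it is $H$-parabolic for $0<\beta\le H$. Suppose that $H>1/4$ or $m=1$. By Theorem \ref{th:main}, if $\beta<H$, there is a solution with finite moments of all orders for every $u_0\in L^2(\mathbb T^d)$. If $\beta=H$, there is a square-integrable solution when the $V_j$ are small in $C^1$.

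Next, let $\theta>0$, let $b_1,\dots,b_m$ be smooth vector fields, and consider
\[
du=-\theta\Delta^2u\,dt+\sum_{j=1}^mb_j\cdot\nabla u\diamond dW_j .
\]
Here $\Lambda=(1-\Delta)^2$ and $\beta=1/4$. If $1/4<H<1/2$, the equation is solvable for arbitrary vector fields. If $H=1/4$ and the vector fields are small in $C^3$, Theorems \ref{th:main} and \ref{th:comm} show that it is solvable for all $u_0\in L^2(\mathbb T^d)$ if and only if the Lie brackets $[b_i,b_j]$ vanish.

\bigskip
\noindent{\bf Example 2.} {\it The Anderson model.}
Let $0<\alpha\le d$ and $\sigma>0$. Consider on $\bR^d$ the equation
\begin{equation}\label{eq:pam}
du=\cA u\,dt+\sigma\,u\diamond W(dt,x),
\end{equation}
where $W$ is fractional in time and has spatial spectral measure $|\xi|^{\alpha-d}d\xi$. The spatial covariance is a multiple of $|x|^{-\alpha}$ if $\alpha<d$, and the noise is white in space if $\alpha=d$.

Choose an orthonormal basis $(h_j)$ of $L^2(\bR^d)$ by joining bases for the shells $\{n\le|\xi|<n+1\}$, made of bounded functions with $h_j(-\xi)=\overline{h_j(\xi)}$. Then $W=\sum_je_j(x)W_j(t)$, where
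\[
e_j(x)=\int e^{ix\cdot\xi}h_j(\xi)|\xi|^{(\alpha-d)/2}d\xi .
\]
These functions are real and have bounded derivatives of all orders, and the operators $\cM_ju=\sigma e_ju$ commute. Take $\Lambda=1-\Delta$, and write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $\kappa=4(\beta-a)$. By Parseval's identity,
\[
\sum_j\|\cM_ju\|_{a-\beta}^2=c\,\sigma^2\int|\widehat u(\eta)|^2\int\langle\xi\rangle^{-\kappa}|\xi-\eta|^{\alpha-d}d\xi\,d\eta .
\]
Split the inner integral into the regions $|\xi|\le|\eta|/2$, $|\xi-\eta|\le|\eta|/2$ and the rest. For $\kappa>\alpha$ it is at most
\[
C\langle\eta\rangle^{\alpha-\kappa}+C\langle\eta\rangle^{\alpha-d}\ln(2+|\eta|),
\]
and this is $O(\langle\eta\rangle^{4a})$ if $\alpha\le4\beta$ and $4a>\alpha-d$. Hence, for $\alpha\le4\beta$, condition \eqref{eq:M} holds with $K=C\sigma$ on every window contained in the open interval
\begin{equation}\label{eq:interval}
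\Big(\frac{\alpha-d}4-\beta,\ \beta-\frac\alpha4\Big).
\end{equation}
This interval is longer than $1/2$ exactly when $2\alpha<8\beta+d-2$.

\medskip
\noindent{\bf (2a)} {\it Measurable diffusion coefficients.}
Let $\cA=\nabla\cdot(A\nabla)$, with $A$ as in Example 1. Suppose that $\alpha<4H$ and $2\alpha<8H+d-2$; for $d\ge2$ the second inequality follows from the first. If $\beta<H$ is close to $H$, the part of \eqref{eq:interval} inside $[-1/2,1/2]$ is longer than $1/2$ and contains zero in its interior. So for every $\sigma$ and every $u_0\in L^2(\bR^d)$, equation \eqref{eq:pam} has an $L^2(\bR^d)$-valued solution with all moments finite. For $\alpha=d=1$ the condition is $H>3/8$, the value found for the Laplacian in \cite{HN}.

\medskip
\noindent{\bf (2b)} {\it Critical scaling.}
Let $\cA=\Delta$, $\alpha=4H$ and $d\ge3$, and take $\beta=H$. Then \eqref{eq:interval} is $(-d/4,0)$. For each $b$ in this interval and all sufficiently small $\sigma$, equation \eqref{eq:pam} has a square-integrable $\bH^b$-valued solution for every $u_0\in\bH^b$. This is the counterpart for $H<1/2$ of the singular Anderson model of Mueller and Tribe \cite{MT}, where $H=1/2$, $\alpha=2$ and $d\ge3$.

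\medskip
\noindent{\bf (2c)} {\it Sharpness of the window.}
Let $\cA=\Delta$ and $2\alpha\ge8H+d-2$, and let $u_0\neq0$ have $\widehat u_0\in C_c^\infty$. We claim that there is no solution at any time $t>0$. The same obstruction was found for $H\ge1/2$ in \cite{CH,LHW}.

Take $\psi=u_0$ in \eqref{eq:second}. Let $g(s_1,s_2;\xi_1,\xi_2)$ be defined like $g_{ij}$, with multiplication by $e^{ix\cdot\xi_1}$ and $e^{ix\cdot\xi_2}$ in place of $\cM_i$ and $\cM_j$. With $\zeta=\xi_1+\xi_2$ and $s_1<s_2$,
\[
g=c\int\widehat u_0(\eta)\overline{\widehat u_0(\eta+\zeta)}\,
e^{-s_1|\eta|^2-(s_2-s_1)|\eta+\xi_1|^2-(t-s_2)|\eta+\zeta|^2}d\eta ,
\]
and for $s_2<s_1$ the indices are exchanged. Let $\widehat g$ be the Fourier transform in $(s_1,s_2)$. By Parseval's identity on each pair of shells, \eqref{eq:second} becomes
\begin{equation}\label{eq:pamsecond}
\int|\widehat g|^2\,|\omega_1\omega_2|^{1-2H}\,|\xi_1|^{\alpha-d}|\xi_2|^{\alpha-d}\,d\omega\,d\xi<\infty .
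\end{equation}
Put $\nu=\omega_1+\omega_2$ and $\omega_2=\vartheta|\xi_1|^2$ with $\vartheta\in[1,2]$, and substitute $y=|\xi_1|^2(s_2-s_1)$. As $|\xi_1|\to\infty$, uniformly in $\vartheta$ and in bounded $\nu$ and $\zeta$,
\[
|\xi_1|^2\,\widehat g\ \longrightarrow\ G(\nu,\zeta)\int_\bR e^{-|y|-i\vartheta y}dy=\frac{2G(\nu,\zeta)}{1+\vartheta^2},
\]
where
\[
G(\nu,\zeta)=c\int_0^te^{-i\nu s}\int\widehat u_0(\eta)\overline{\widehat u_0(\eta+\zeta)}\,
e^{-s|\eta|^2-(t-s)|\eta+\zeta|^2}d\eta\,ds .
\]
The function $G$ is continuous and $G(0,0)>0$. Restricting to small $\nu$ and $\zeta$, we see that for large $R$ the integral in \eqref{eq:pamsecond} is at least a positive multiple of
\[
\int_{|\xi|>R}|\xi|^{-4}\,|\xi|^{2+4(1-2H)}\,|\xi|^{2(\alpha-d)}d\xi
=c\int_R^\infty\varrho^{\,2\alpha-8H-d+2}\,\frac{d\varrho}{\varrho}=\infty .
\]
This contradiction proves the claim.

In particular, take $d=2$ and $\alpha=4H$. Then \eqref{eq:A} and \eqref{eq:M} hold with $\beta=H$ on windows of every length less than $1/2$. The noise operators commute, and $K$ can be arbitrarily small, yet there is no solution. Hence, for every $H\in(0,1/2)$, the bound $p>1/4$ in Theorem \ref{th:main} cannot be lowered.

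\end{document}
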